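# How Good Can One Rejection Function Be? An Exponent of √2 for PAC Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to find a good arm in an infinite-armed bandit is to hand arms, one after another, to a rejection function that knows nothing about the past except the arm's index. We ask how close one such function can come, on all reservoirs of arms at once, to the sample complexity OPT of the best algorithm tailored to the reservoir. For Bernoulli arms, the best possible guarantee is $\Theta(\mathrm{OPT}^{\sqrt2})$, with no logarithmic factors. Replacing the function a bounded number of times during the search does not improve the exponent. For every exponent strictly between $1$ and $\sqrt2$, $\Theta(\log\log\mathrm{OPT})$ replacements are necessary and sufficient in the worst case.

**Keywords:** Infinite-armed bandits, Instance optimality, Limited adaptivity

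## 1. Introduction

Picture a line of inspectors in front of a bin of parts. Each takes a numbered ticket and one part, tries the part according to a printed sheet of instructions, and then approves or discards it. The search ends at the first approval. The instructions may refer to the ticket number, but the inspectors do not talk to each other.

Writing the sheet is easy if we know what is in the bin. When the bad parts are obviously bad, a borderline part deserves patience. When the bin holds many borderline parts and a few excellent ones, patience is wasted. What should the sheet say if we know nothing about the bin? How many trials does the best sheet waste? Would it help to reprint it a few times along the way?

This procedure is the Generic Algorithm of Goschin et al. [2012], and the sheet is their *rejection function*. They proposed three such functions and found in simulations that neither of the best two dominates the other. We determine the best guarantee that any rejection function can offer relative to a tailored algorithm, and construct a function that attains it. We also determine how often the function must be replaced to do better.

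## 2. Infinite-Armed Bandit Problem

Arms have Bernoulli rewards and are drawn independently from a *reservoir* $D$. An arm receives its first pull when it is drawn. Given $(\epsilon,\delta,r_0)$, the goal is to return an arm with mean at least $\theta=r_0-\epsilon$. We fix $\theta\in(0,1)$ and $\delta\in(0,1/10]$, and let $\epsilon\in(0,1-\theta]$ vary.

We describe an arm by its *margin* $g$, which is its mean minus $\theta$, and regard $D$ as a distribution of margins. The point mass at $g$ is written $[g]$. A reservoir is *admissible* if $D(g\ge\epsilon)>0$. An algorithm is *correct* if, on every admissible reservoir, it stops almost surely and returns an arm with $g\ge0$ with probability at least $1-\delta$.

Write $T(D)$ for an algorithm's expected number of pulls, and define

$$\mathrm{OPT}(D)=\inf_{\text{correct algorithms}}T(D).$$

The algorithms in this infimum may be designed for $D$, remember everything, and return to old arms. A family of correct algorithms, one for each $\epsilon$, has *exponent* $\gamma$ if $T(D)\le K\cdot\mathrm{OPT}(D)^\gamma$ for all admissible $D$, with $K$ independent of $\epsilon$ and $D$.

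An algorithm is *generic* if it applies a rejection function to arms $i=1,2,\dots$ until one is accepted. The function decides whether to pull again, reject or accept. It sees only $(i,\epsilon,\delta,r_0)$, the rewards of arm $i$, and a random seed, which may be shared among all arms.

A *supervised* algorithm also has a supervisor who sees the entire history. After any pull, the supervisor may *retune*, that is, discard the current arm and install a new rejection function. Generic algorithms are those that never retune.

Positive constants $c,C$ may change from line to line. They may depend on $\theta,\delta,\gamma,K$, but never on $\epsilon$ or $D$. In Lemmas 3 and 6 and Theorem 4 they depend on $\theta$ alone.

Section 3 explains where $\sqrt2$ comes from. Sections 4 and 5 give the lower and upper bounds, and the appendices contain the proofs.

### 2.1. Related Work

Goschin et al. [2012] extended the PAC-Bandit model of Even-Dar et al. [2002] to this setting. Their Iterative Uniform, Hoeffding and Greedy Rejection algorithms (IUR, IHR and IGR) are all generic. None has a finite exponent, since each makes at least $\epsilon^{-2}$ pulls even when every arm always succeeds.

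For two-point reservoirs, Chandrasekaran and Karp [2014] give an optimal strategy when the parameters are known. Jamieson et al. [2016] adapt to unknown parameters at a logarithmic cost while holding one arm at a time. Aziz et al. [2018] and Gong and Sellke [2023] study the related goal of reaching a given quantile of the reservoir.

The closest instance-wise results concern finitely many arms. Building on Katz-Samuels and Jamieson [2020], Li and Cheung [2026] determine the cost of finding an arm above a threshold up to polylogarithmic factors. Their algorithm interleaves several searches and is not generic. The complexity measure in our Lemma 3 is a reservoir analogue of theirs. With $m$ arms above the threshold, their lower bound loses a factor $\log^2(m+1)$ and assumes $\delta<1/(64m^2)$, so we need a different proof.

Our question is modeled on that of Luby et al. [1993], who showed that a fixed schedule of restarts is within a logarithmic factor of the best tailored schedule. There, a failed run uses its whole allowance, so the index of a run determines the elapsed time. Here it does not, and the loss becomes polynomial. Hedging over allowances also underlies Hyperband [Li et al., 2018].

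Doubly logarithmic amounts of adaptivity are familiar from batched bandits [Perchet et al., 2016; Gao et al., 2019]. In that setting each extra batch improves the exponent of the regret. In ours, no bounded number of retunings changes the exponent.

## 3. Example: Two Reservoirs

Let $n=\lceil\epsilon^{-2\sqrt2}\rceil$ and consider

$$A=(1-\epsilon^2)[-\theta]+\epsilon^2[\epsilon],\qquad B=\Big(1-\frac1{100n}\Big)[-\epsilon]+\frac1{100n}[1-\theta].\tag{1}$$

In $A$, bad arms never succeed and good arms are borderline. In $B$, bad arms are borderline and good arms always succeed. Tailored algorithms need about $\epsilon^{-2}$ and $n$ pulls, respectively.

Informally, suppose a generic algorithm solves $A$ within $n$ arms. Recognizing a good arm takes about $\epsilon^{-2}$ pulls, and only one arm in $\epsilon^{-2}$ is good. The first $n$ tests must therefore be prepared to spend a total of about $\epsilon^{-4}$ pulls on arms that look borderline. On $B$ nearly every arm looks borderline, so those pulls are really made.

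If we had taken $n=\epsilon^{-2\gamma}$, the algorithm would face a choice between exponent $\gamma$ on $A$ and exponent $2/\gamma$ on $B$. These agree at $\gamma=\sqrt2$.

## 4. Sample Complexity Lower Bounds

The first result makes this example precise.

**Theorem 1** *For all sufficiently small $\epsilon$, the reservoirs in (1) satisfy $\mathrm{OPT}(A)=\Theta(\epsilon^{-2})$ and $\mathrm{OPT}(B)=\Theta(\epsilon^{-2\sqrt2})$. Every correct generic algorithm has $T(D)\ge c\,\mathrm{OPT}(D)^{\sqrt2}$ for at least one $D\in\{A,B\}$.*

A supervisor can quickly tell $A$ from $B$. However, the same dilemma can be hidden among arms too rare to have been seen yet, and this can be done repeatedly.

**Theorem 2** *Fix $1\le\gamma<\sqrt2$ and $K\ge1$, and let $\epsilon$ be sufficiently small. Suppose a correct supervised algorithm satisfies $T(D)\le K\cdot\mathrm{OPT}(D)^\gamma$ for all admissible $D$. Then there is an admissible $D$ with $\mathrm{OPT}(D)=\Theta(\epsilon^{-2})$ on which its expected number of retunings is at least $c\ln\ln\mathrm{OPT}(D)$.*

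Both theorems are proved in Appendix B. None of the reservoirs involved has arms with mean in $[r_0-\epsilon,r_0)$.

## 5. Algorithms

To compete with OPT on every reservoir, we first need to bound it from below. Define $s(g)=g^{-2}$ for $g<0$ and $s(g)=\infty$ for $g\ge0$. This is roughly the number of pulls needed to see that an arm is bad.

**Lemma 3** *For every admissible $D$ there is a $t\ge1$ such that $\lambda=D(g\ge t^{-1/2})$ and $H=E_{g\sim D}\min\{t,s(g)\}$ satisfy*

$$\ell:=\max\{t,\,H/\lambda\}\le C\cdot\mathrm{OPT}(D).$$

The proof is in Appendix C. It avoids a logarithmic loss by showing that each pull makes progress at only a bounded number of dyadic margin scales.

Both of our algorithms use the following test, in which $\hat g_j$ is the average of the first $j$ rewards minus $\theta$. During a grace period of $4G$ pulls it rejects cautiously, like IHR. Afterwards it rejects greedily, like IGR. Delaying a threshold test in this way is also done by Grossman and Moshkovitz [2016].

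> **Function Test**$(G,L)$, for $G,L\ge1$
>
> For $j=1,\dots,\lceil4GL\rceil$:
>
> 1. Pull the arm.
> 2. If $\hat g_j<-\sqrt{\ln(4j)/j}$, return REJECT.
> 3. If $j\ge4G$ and $\hat g_j<1/(2\sqrt G)$, return REJECT.
>
> Return ACCEPT.

Arm $i$ is tested with $L_i=\ln(2i/\delta)$. The algorithms differ in how they choose $G$.

### 5.1. Iterative Randomized Rejection (IRR)

The first algorithm draws $G$ from a heavy-tailed distribution that widens with the index. Put $\alpha=\sqrt2$. For real $i\ge1$ and $x>0$, let

$$m_i=i^{1/\alpha},\qquad u_i(x)=\min\big\{1,\ x^{1-\alpha},\ m_i^{9/4-\alpha}x^{-5/4}\big\}.$$

The tail $u_i$ follows $x^{1-\alpha}$ on $[1,m_i]$ and then falls off fast enough to have a finite mean.

> **Algorithm 1: IterativeRandomizedRejection**
>
> For $i=1,2,\dots$:
>
> 1. Draw a new arm, and an independent $G_i$ with $P(G_i\ge x)=u_i(x)$.
> 2. If Test$(G_i,L_i)$ accepts, return the arm.

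**Theorem 4** *IRR is a correct generic algorithm, and on every admissible $D$,*

$$T(D)\le C\Big(\mathrm{OPT}(D)^{\sqrt2}+\mathrm{OPT}(D)^{7/5}\ln\frac1\delta\Big).$$

Since $7/5<\sqrt2$, this matches Theorem 1 up to a constant factor. The proof, in Appendix D, bounds the cost of the grace periods using Lemma 3. It charges the long greedy stages to the probability of acceptance.

### 5.2. Iterative Clocked Rejection (ICR)

A supervisor who merely counts pulls can get arbitrarily close to exponent $1$. The following algorithm searches a grid of scales, as do Jamieson et al. [2016], but uses a much coarser grid. Its parameter is an integer $h\ge4$.

> **Algorithm 2: IterativeClockedRejection**
>
> For phases $k=1,2,\dots$, with $S_k=\exp((1+1/h)^k)$, and for blocks $j=0,\dots,h$:
>
> 1. Apply Test$(S_k^{j/h},L_i)$ to successive new arms, where $i$ counts all arms drawn so far. Return the first accepted arm.
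> 2. After $\lceil S_k\rceil$ pulls in the block, retune and begin the next block.

**Theorem 5** *Let $\gamma>1$ and choose $h$ with $(h+1)/(h-3)\le\gamma$. Then ICR is correct. On every admissible $D$ it has $T(D)\le C\cdot\mathrm{OPT}(D)^\gamma$, and it retunes at most $C\ln\ln(16+\mathrm{OPT}(D))$ times in expectation.*

The proof is in Appendix E.

## 6. Conclusion

The best exponent for a single rejection function is exactly $\sqrt2$, and a randomized combination of Hoeffding and greedy rejection attains it. The amount of supervision needed changes abruptly at this value. Exponent $\sqrt2$ needs no retuning, while every exponent in $(1,\sqrt2)$ needs $\Theta(\log\log\mathrm{OPT})$ retunings in the worst case.

These statements concern Bernoulli arms at fixed $\theta$ and $\delta$. We have not optimized the dependence on either parameter.

## Appendix A. Preliminaries

Time is measured in pulls, and each arm comes with an infinite sequence of rewards drawn in advance. Let $\kappa=\min\{\theta,1-\theta\}/2$. We use two standard facts.

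**(P1)** On any reservoir, admissible or not, a correct algorithm returns an arm of negative margin with probability at most $\delta$.

To see this, mix in mass $\zeta$ at $1-\theta$. The reservoir becomes admissible, and the probability of such a return within $n$ pulls changes by at most $n\zeta$. Let $\zeta\to0$ and then $n\to\infty$.

**(P2)** Couple two reservoirs so that the margins agree except on *marked* arms, whose two margins lie in $[-\kappa,\kappa]$ and differ by at most $y$. Let $Z$ count the pulls of marked arms up to a bounded stopping time, which may depend on the marks. For an event determined by the coupling and the history up to that time, the two probabilities differ by at most $y\sqrt{E[Z]/\kappa}$. The expectation may be taken under either reservoir.

Indeed, each marked pull contributes at most $2y^2/\kappa$ to the KL divergence. The claim follows from the chain rule and Pinsker's inequality.

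**Lemma 6** *Let $\tau\le5GL$ be the number of pulls that Test$(G,L)$ makes on an arm of margin $g$, and write $s=s(g)$.*

*(a) If $g\le0$, the test accepts with probability at most $e^{-2L}$.*

*(b) If $g\ge G^{-1/2}$, it accepts with probability at least $3/4$.*

*(c) If $g\le G^{-1/2}/4$, then $E\tau\le C\min\{G,\ s\ln(2s)\}$.*

**Proof** Part (a) is Hoeffding's inequality at the last pull.

For (b), Line 2 rejects with probability at most $\sum_j(4j)^{-2}<0.11$. Put $y=1/(2\sqrt G)$. By Hoeffding's lemma, $\exp(4yj(g-\hat g_j)-2jy^2)$ is a nonnegative supermartingale starting at $1$. It is at least $e^2$ whenever Line 3 rejects. By the maximal inequality, this has probability at most $e^{-2}<0.14$.

For (c), Line 3 gives $P(\tau>j)\le e^{-j/(8G)}$ for $j\ge4G$, so $E\tau\le13G$. If $g<0$ and $j\ge Cs\ln(2s)$, then $\sqrt{\ln(4j)/j}\le|g|/2$, and Line 2 gives $P(\tau>j)\le e^{-j/(2s)}$. Summing over $j$ finishes the proof. ∎

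We have $\sum_ie^{-2L_i}\le\delta$. Hence, by (a), any algorithm that applies Test$(G_i,L_i)$ to its $i$th candidate, with $G_i$ chosen before the test, errs with probability at most $\delta$.

**Lemma 7** *Suppose $D$ has mass $\lambda>0$ at a margin $\Delta\ge\epsilon$ and all its other mass on negative margins. Then*

$$\mathrm{OPT}(D)\le C\Big(\frac1\lambda E\big[\min\{\Delta^{-2},s\ln(2s)\};\,g<0\big]+\Delta^{-2}\ln\frac2\lambda\Big).$$

**Proof** Use $G_i=\Delta^{-2}$ for $i\le n_0$ and $G_i=\epsilon^{-2}$ afterwards. By Lemma 6(b) this algorithm stops on every admissible reservoir, so it is correct.

On $D$ it reaches arm $i$ with probability at most $(1-3\lambda/4)^{i-1}$. By Lemma 6(c), the negative arms among the first $n_0$ contribute at most the first term. The positive ones contribute at most

$$\sum_i(1-3\lambda/4)^{i-1}\lambda\cdot5\Delta^{-2}L_i\le C\Delta^{-2}\ln(2/\lambda).$$

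The contribution of later arms tends to zero as $n_0\to\infty$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Both theorems follow from one lemma. Let $c_0=10^{-6}\kappa$.

**Lemma 8** *Let $F$ be a distribution on negative margins. Let $M\ge0$ and $n\ge1$ be integers, let $q\in(0,1]$ satisfy $Mq\le0.01$, and let $0<\Delta\le c_0\sqrt q$. Define*

$$\begin{aligned}A^-&=(1-\Delta^2)F+\Delta^2[-\Delta],& A&=(1-\Delta^2)F+\Delta^2[\Delta],\\ B^-&=(1-q)F+q[-\Delta],& B&=\big(1-\tfrac1{100n}\big)B^-+\tfrac1{100n}[1-\theta].\end{aligned}$$

*Suppose a correct supervised algorithm has $T(A)\le n/10$ and $T(B)\le c_0q\Delta^{-4}$. Then, on at least one of $A^-$ and $B^-$, it retunes during $(M,\max\{n,\Delta^{-4}\}]$ with probability at least $0.1$.*

**Proof** Suppose not. In $A$, $A^-$ and $B^-$, mark the arms drawn from the second component. Put

$$t=\lfloor\kappa\Delta^{-2}/400\rfloor\ge\kappa\Delta^{-2}/800.$$

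Define the *frozen* run by disabling the supervisor after time $M$. Let $\mathcal H$ consist of the seed and the marks, margins and reward sequences of the first $M$ arms. It determines the rejection function that the frozen run uses on every arm $i>M$. Let $\tau_i$ be the number of pulls this function would make on arm $i$, whether or not that arm is reached. Set

$$Z=\sum_{M<i\le n}\mathbf 1\{i\text{ marked}\}\min\{\tau_i,t\},\qquad W=\sum_{M<i\le n}E\big[\min\{\tau_i,t\}\mid\mathcal H,\ i\text{ marked}\big].$$

On $A^-$ and $B^-$, $W$ is the same function of $\mathcal H$. Let $U$ be the event that none of the first $M$ arms is marked. It has probability at least $0.99$ on both reservoirs, and the law of $\mathcal H$ given $U$ is the same on both.

**Solving $A$ makes $W$ large.** Consider the event that, within $n$ pulls, the algorithm either stops or makes $t$ pulls of marked arms. On $A$ it has probability at least $0.9$, by Markov's inequality. Apply (P2), stopping when the event occurs or at time $n$. Since $2\Delta\sqrt{t/\kappa}\le0.1$, the event has probability at least $0.8$ on $A^-$.

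On $A^-$ the algorithm stops with probability at most $0.1$, by (P1). It retunes in the stated interval with probability less than $0.1$. Removing these events and the complement of $U$ gives $P_{A^-}(Z\ge t\mid U)\ge0.59$. Markov's inequality gives $P_{A^-}(Z\ge t\mid\mathcal H)\le\Delta^2W/t$. Therefore

$$P\big(W\ge t/(20\Delta^2)\mid U\big)\ge0.54.$$

**A large $W$ makes $B$ expensive.** On $B^-$, given $\mathcal H$, the terms of $Z$ are independent and lie in $[0,t]$. So $Z$ has conditional mean $qW$ and variance at most $tqW$. When $W\ge t/(20\Delta^2)$, Chebyshev's inequality gives

$$P_{B^-}(Z<qW/2\mid\mathcal H)\le80\Delta^2/q\le0.01.$$

With $z=qt/(40\Delta^2)$, it follows that $P_{B^-}(Z\ge z)\ge0.99\cdot0.54\cdot0.99>0.52$.

If $Z\ge z$, the frozen run cannot draw arm $n+1$ before making $z$ pulls. Note that $\lceil z\rceil\le\Delta^{-4}$. Again remove the events that the actual run stops or retunes in the stated interval. Then, with probability at least $0.32$, the actual run on $B^-$ makes at least $z$ pulls before drawing arm $n+1$.

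This event depends only on the seed and the first $n$ arms, so it has probability at least $0.31$ on $B$. Hence $T(B)\ge0.31z>c_0q\Delta^{-4}$, a contradiction. ∎

**Proof of Theorem 1** Lemma 3 implies $\mathrm{OPT}(D)\ge c/D(g>0)$, because $H\ge1$. This gives both lower bounds on OPT. Lemma 7 gives $\mathrm{OPT}(B)\le Cn$.

For $A$, pull each arm once and discard it if the reward is $0$. Apply Test$(\epsilon^{-2},L_k)$, with fresh pulls, to the $k$th survivor. This algorithm is correct. On $A$, each survivor takes $O(\epsilon^{-2})$ expected pulls to find and is accepted with probability at least $3/4$. Thus $\mathrm{OPT}(A)\le C\epsilon^{-2}$.

Now apply Lemma 8 with $F=[-\theta]$, $M=0$, $q=1$ and $\Delta=\epsilon$. A generic algorithm never retunes. So either $T(A)>n/10\ge c\,\mathrm{OPT}(A)^{\sqrt2}$, or $T(B)>c_0\epsilon^{-4}\ge c\,\mathrm{OPT}(B)^{\sqrt2}$. ∎

**Proof of Theorem 2** Since $\gamma^2<2$, there is an integer $b\ge2$ with $\gamma^2(2b+5)<4b-2$. Let $M_0$ be a sufficiently large constant integer and put $M_{j+1}=M_j^{4b}$. Let $J$ be the largest index with $M_J\le1/\epsilon$. Then $J\ge c\ln\ln(1/\epsilon)$.

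We construct reservoirs $F_0,\dots,F_J$, with $F_j$ supported on margins at most $-1/M_j$. Start from $F_0=[-\theta]$. For $j<J$, use Lemma 8 with

$$F=F_j,\quad M=M_j,\quad q=M^{-2},\quad\Delta=M^{-b}\ge\epsilon,\quad n=\lceil10KM^{\gamma(2b+5)}\rceil.$$

For large $M_0$ the conditions on $q$ and $\Delta$ hold, and $n\le\Delta^{-4}=M_{j+1}$. Lemma 7 gives

$$\mathrm{OPT}(A)\le CM^{2b+4}\ln M\le M^{2b+5},\qquad\mathrm{OPT}(B)\le Cn.$$

Consequently $T(A)\le n/10$ and $T(B)\le CM^{\gamma^2(2b+5)}\le c_0M^{4b-2}$, as the lemma requires.

Choose $F_{j+1}\in\{A^-,B^-\}$ on which the algorithm retunes during $(M_j,M_{j+1}]$ with probability at least $0.1$. It has the required support, and its total variation distance from $F_j$ is at most $M_j^{-2}$.

Finally let $D=(1-\epsilon^2)F_J+\epsilon^2[1-\theta]$. By Lemmas 3 and 7, $\mathrm{OPT}(D)=\Theta(\epsilon^{-2})$. The distance between $D$ and $F_{j+1}$ is at most $3M_{j+1}^{-2}$. Retuning during $(M_j,M_{j+1}]$ depends only on the seed and the first $M_{j+1}$ arms. On $D$ it therefore has probability at least $0.1-3/M_{j+1}\ge0.05$. The intervals are disjoint, so the expected number of retunings is at least $J/20$. ∎

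## Appendix C. Proof of Lemma 3

**Proof** Take a correct algorithm with $T=T(D)\le2\,\mathrm{OPT}(D)$. Note that $1\le T<\infty$.

**Very small margins are not enough.** Let $k_0$ be the least integer such that $x_0=2^{-k_0}$ satisfies $x_0\le\kappa$ and $x_0\sqrt{T/\kappa}\le0.4$. Then $4^{k_0}\le CT$. Compare $D$ with the reservoir obtained by lowering every margin in $[0,x_0)$ by $x_0$. Apply (P1) and (P2) to the first $n$ pulls and let $n\to\infty$. This shows that, on $D$, the returned margin is below $x_0$ with probability at most $\delta+0.4\le1/2$.

Let $E_{i,g}$ denote expectation when arm $i$ has margin $g$ and all other arms are drawn from $D$. In that experiment, let $p_i(g)$ be the probability of returning arm $i$, and let $T_i$ be the number of pulls of arm $i$. Put $p(g)=\sum_ip_i(g)$ and $w(g)=\sum_iE_{i,g}T_i$. Then

$$\int p\,dD=1,\qquad\int w\,dD=T,\qquad\int_{g\ge x_0}p\,dD\ge\frac12.\tag{2}$$

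**Comparing two margins.** Whether an arm is drawn does not depend on its own margin. So for all margins $g,v$,

$$p(g)\le w(v).\tag{3}$$

Now suppose $|g|,|v|\le\kappa/4$. Let $\Lambda_{i,n}(g)$ be the likelihood ratio of $g$ against $v$ for the first $n$ rewards of arm $i$. We claim that

$$p(g)\le5p(v)+C(g-v)^2\sum_iE_{i,v}\sum_{0\le n<T_i}\mathbf 1\{2\le\Lambda_{i,n}(g)\le10\}.\tag{4}$$

Condition on the seed and on all other arms. Then $T_i$ is a stopping time for the rewards of arm $i$, and $\Lambda_n=\Lambda_{i,n}(g)$ is a martingale under $v$. It satisfies $|\Lambda_{n+1}/\Lambda_n-1|\le|g-v|/\kappa\le1/2$.

Let $f$ be the $C^1$ function that vanishes on $(-\infty,4]$ and has $f''=\mathbf 1_{[4,5]}$ almost everywhere. Then $x\le5+f(x)$. By a change of measure, the probability under $g$ of returning arm $i$ with $T_i\le n$ is at most

$$5p_i(v)+E_{i,v}f(\Lambda_{\min\{T_i,n\}}).$$

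Expand the last term as a sum of increments, starting from $f(1)=0$. In the Taylor expansion of each increment, the linear term has mean zero. The remainder vanishes unless the current likelihood ratio lies in $[2,10]$, and it is then at most $C(g-v)^2$. Letting $n\to\infty$ and summing over $i$ proves (4).

**Combining the scales.** For $1\le k\le k_0$, let $b_k$ be the $D$-average of $p$ on $I_k=[2^{-k},2^{1-k})$, with $b_k=0$ if $D(I_k)=0$. When $b_k>0$, choose a margin $g_k\in I_k$ with $p(g_k)\ge b_k$. Put

$$\bar b_k=\max_{k\le j\le k_0}b_j,\qquad\bar b_{k_0+1}=0,\qquad d_k=\bar b_k-\bar b_{k+1}\in[0,b_k].$$

We claim that, for every margin $v$,

$$\sum_{k=1}^{k_0}d_k\min\{4^k,v^{-2}\}\le C\big(4^{k_0}p(v)+w(v)\big).\tag{5}$$

Let $J$ be the least $k\in\{1,\dots,k_0\}$ with $4^k\ge v^{-2}$, or $k_0$ if there is none. Then $|v|\le2^{1-J}$, and the left side of (5) is at most

$$\sum_{k<J}4^kb_k+4^J\bar b_J.$$

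Each nonzero term here, with index $k\le J$, is at most $4^kp(g)$ for some $0<g<2^{1-k}$. It is therefore at most $C(4^kp(v)+w(v))$, by (3) if $2^{1-k}>\kappa/4$ and by (4) otherwise. This disposes of the boundedly many terms with $2^{1-k}>\kappa/4$ or $k\ge J-1$.

For the remaining nonzero terms, $y_k=g_k-v$ lies in $[2^{-k-1},2^{2-k}]$. Multiply (4) at $g=g_k$ by $4^k$ and sum, noting that $4^ky_k^2\le16$. To obtain (5), it suffices to show that for any fixed sequence of $n$ rewards, only boundedly many $k$ have $\Lambda_{i,n}(g_k)\in[2,10]$.

Let $\phi(y)=\ln\Lambda_{i,n}(v+y)$. We have $\phi(0)=0$, and $-n\kappa^{-2}\le\phi''\le-n$ on the relevant range. Hence $\psi(y)=\phi(y)/y=\int_0^1\phi'(uy)\,du$ satisfies

$$-n\kappa^{-2}/2\le\psi'\le-n/2.$$

Suppose $\phi\in[\ln2,\ln10]$ at three points $0<y<y'\le y''$ with $y'\ge8y$. Then

$$\frac{n\kappa^{-2}y'}2\ge\psi(y)-\psi(y')\ge\frac{8\ln2-\ln10}{y'}\ge\frac3{y'}\ge\psi(y')-\psi(y'')\ge\frac{n(y''-y')}2.$$

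Thus $y''\le(1+\kappa^{-2})y'$. Take $y$ to be the smallest qualifying $y_k$, and $y'$ the smallest that is at least $8y$, if any. All qualifying points then lie in $[y,8y)\cup[y',(1+\kappa^{-2})y']$. This set contains boundedly many $y_k$, which proves (5).

**Choosing $t$.** Put $\lambda_k=D(g\ge2^{-k})$ and $H_k=\int\min\{4^k,v^{-2}\}\,dD(v)\ge1$. Integrating (5) and using (2) gives $\sum_kd_kH_k\le CT$. Summation by parts gives

$$\sum_kd_k\lambda_k=\sum_k\bar b_kD(I_k)\ge\frac12.$$

So some $k$ has $H_k\le CT\lambda_k$. Take $t=4^k\le CT$. The quantities $\min\{t,s(v)\}$ and $\min\{t,v^{-2}\}$ agree unless $v>t^{-1/2}$. Hence $H\le H_k+t\lambda_k\le CT\lambda_k$. ∎

## Appendix D. Proof of Theorem 4

**Proof**

**Sample Complexity.** Take $t,\lambda,H,\ell$ from Lemma 3, and recall that $H\ge1$. Put $\beta=2-\alpha$, so that $\beta=\alpha(\alpha-1)<3/5$.

Imagine that all tests are carried out in advance. They are independent. Let $a_i$ be the probability that test $i$ accepts, and let $N$ be the first accepted index. By Lemma 6(b), $a_i\ge\frac34\lambda u_i(t)$.

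The function $n\mapsto n\lambda u_n(t)$ is continuous, increasing and unbounded, and it is at most $1$ at $n=1$. Choose the real $n\ge1$ at which it equals $1$, and write $m=m_n$, so that $n=m^\alpha$. Explicitly,

$$\lambda=t^{\alpha-1}m^{-\alpha}\ \text{ if }t\le m,\qquad\lambda=t^{5/4}m^{-9/4}\ \text{ if }t>m.\tag{6}$$

Both cases give $m\le\ell$, since $t\le\ell$ and $1/\lambda\le\ell$.

For $i\ge n$ we have $a_i\ge3/(4n)$. Hence $P(N\ge i)\le Ce^{-3i/(4n)}$, and

$$\sum_iP(N\ge i)(1+i/n)^2\le Cn.\tag{7}$$

The definition of $u_i$ gives

$$u_i\le(1+i/n)u_n,\qquad u_i(x/16)\le32u_i(x),\qquad\int_0^xu_n\le C\min\{x,m\}^\beta\quad(1\le x\le\infty).\tag{8}$$

Call arm $i$ *promising* if its margin exceeds $G_i^{-1/2}/4$. We bound the cost of the two kinds of arm separately.

*Arms that are not promising.* By Lemma 6(c), (7) and (8), their expected total cost is at most $CnQ$, where

$$Q=E_{g\sim D}\min\{s\ln(2s),m\}^\beta.$$

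We show that $Q\le C(\ell/m)^\alpha$, which gives $nQ\le C\ell^\alpha$.

Suppose first that $t\le m$. Considering $s\le t$ and $s>t$ separately gives

$$\min\{s\ln(2s),m\}^\beta\le C\min\{s,t\}\,(m/t)^\beta.$$

So $Q\le CH(m/t)^\beta$. By (6), $\ell/m\ge H/(\lambda m)=H(m/t)^{\alpha-1}$. Raising this to the power $\alpha$ gives $(\ell/m)^\alpha\ge H(m/t)^\beta$, as needed.

Suppose instead that $t>m$. By (6), $H\le\ell\lambda\le(\ell/m)^{9/4}$. Since $\beta<3/5$, we have $\min\{s\ln(2s),m\}^\beta\le C\min\{s,t\}^{3/5}$. Jensen's inequality now gives

$$Q\le CH^{3/5}\le C(\ell/m)^{27/20}\le C(\ell/m)^\alpha.$$

*Promising arms.* Each costs at most $5G_iL_i$. By (8) and Lemma 6(b),

$$P(i\text{ is promising})\le\int_{g>0}u_i(g^{-2}/16)\,dD\le32\int_{g>0}u_i(g^{-2})\,dD\le43a_i.$$

Put $G^*=\ell^{7/5}\ge m$. The promising arms with $G_i\le G^*$ have expected total cost at most

$$CG^*\sum_iP(N\ge i)a_iL_i=CG^*E[L_N]\le C\ell^{7/5}\ln(2\ell/\delta).$$

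The last step uses Jensen's inequality and $E[N]\le Cn\le C\ell^\alpha$.

For the others, (8) gives

$$E[G_i;\,G_i>G^*]=G^*u_i(G^*)+\int_{G^*}^\infty u_i\le5(1+i/n)\,m^\beta(m/G^*)^{1/4}.$$

Also $L_i\le(1+i/n)\ln(2n/\delta)$ and $D(g>0)\,m^\beta\le Q$. A promising arm has positive margin, and its margin is independent of $G_i$. So by (7), the expected total cost of these arms is at most

$$CnQ\,(m/G^*)^{1/4}\ln(2n/\delta)\le C\ell^{\alpha-1/10}\ln(2\ell/\delta).$$

Since $\alpha-1/10<7/5<\alpha$, the three contributions add up to at most $C(\ell^\alpha+\ell^{7/5}\ln(1/\delta))$. Lemma 3 gives the stated bound.

**Correctness.** The expected number of pulls is finite, so IRR stops almost surely. Its error probability is at most $\delta$ by the remark after Lemma 6. ∎

## Appendix E. Proof of Theorem 5

**Proof** Constants here may depend on $h$.

**Sample Complexity.** Take $t,\lambda,H,\ell$ from Lemma 3. Consider a phase in which $S=S_k$ satisfies $S^{1-3/h}\ge\ell$. One of its blocks uses a $G\le S$ with $t\le G\le tS^{1/h}$. Every index reached in this phase, and each of the next $\lceil2/\lambda\rceil\le3S$ indices, has $L_i\le C\ln S$.

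By Lemma 6, an uninterrupted test with this $G$ on a new arm has three properties:

- It accepts with probability at least $3\lambda/4$.
- Its length is at most $C\ell S^{1/h}\ln S$.
- Its expected length is at most $C\ln S\cdot E\min\{G,s\}\le CHS^{1/h}\ln S$.

Choose $Y=\lceil C\ell S^{1/h}\ln S\rceil$ with $C$ large enough. Then no test is longer than $Y$. A sequence of $\lceil2/\lambda\rceil$ tests contains an acceptance with probability at least $1-e^{-3/2}>3/4$. By Markov's inequality, its total length is at most $Y$ with probability at least $3/4$.

Divide the block into windows of $2Y$ pulls. In each window, the test already in progress ends within $Y$ pulls. Given the past, the algorithm therefore stops during the window with probability at least $1/2$. The number of complete windows is

$$\lfloor S/(2Y)\rfloor\ge\lfloor S^{2/h}/(C\ln S)\rfloor,$$

which is at least $S^{1/h}$ once $S$ exceeds a constant $C_1$.

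Let $k^*$ be the first phase with $S_k^{1-3/h}\ge\ell$ and $S_k\ge C_1$. Since $S_{k+1}=S_k^{1+1/h}$,

$$S_{k^*}\le C\ell^{(h+1)/(h-3)}\le C\ell^\gamma,\qquad k^*\le C\ln\ln(16+\ell).$$

The phases up to $k^*$ use at most $CS_{k^*}$ pulls and $(h+1)k^*$ retunings. For $k\ge k^*$, phase $k+1$ is reached with probability at most $2^{-S_k^{1/h}}$. The later phases thus add only a constant to both expectations. Lemma 3 gives the stated bounds.

**Correctness.** The algorithm stops almost surely by the bound just proved. Interrupting a test cannot cause an acceptance, so the remark after Lemma 6 bounds the error probability by $\delta$. ∎
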